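\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dg}{dg}
\DeclareMathOperator{\hgt}{ht}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\dop}{\mathrm{D}}
\newcommand{\Zd}{\mathcal{Z}}
\newcommand{\Sk}{\mathcal{K}}
\newcommand{\Bs}{B^\star}
\newcommand{\Vs}{V^\star}
\newcommand{\Os}{\Omega^\star}

\title{Learning Causal Structures from the Inverse Covariance Matrix via Matrix Decomposition with One Extra Column}
\author{Claude}
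\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the noise variances of a linear structural equation model are known, its
directed acyclic graph (DAG) is the only DAG $B$ that decomposes the inverse
covariance matrix as $\Theta=(I-B)D(I-B)^\T$, where $D$ holds the inverse noise
variances. This guarantee does not cover the output of continuous optimization,
which need not be acyclic or solve the equation. We append one free column $u$
to the factor and fit $(I-B)D(I-B)^\T+uu^\T$. For every smooth convex loss and
every input, all second-order stationary points of this problem are global
minimizers. If $\Theta$ comes from a DAG, the only such point is the true DAG with
$u=0$, in any dimension, for any weights, and without acyclicity constraint,
sparsity or faithfulness. The column is needed: without it there are spurious
local minima, and solvability of the equation is NP-hard to decide. We also give
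a necessary and sufficient condition for the same identification in models with
cycles, and we compute the exact H\"older exponent of stability of every model
that satisfies it.
\end{abstract}

\section{Introduction}
Causal discovery asks for the directed graph behind an observed distribution.
Score-based search over directed acyclic graphs (DAGs) is NP-hard in general
\citep{chickering}, and many current methods replace it with local optimization
over real matrices \citep{zheng,ng,varando,dong}. Identifiability theorems, on the
other hand, usually describe global optima among DAGs. A local method returns a
stationary point, which may have cycles, so these theorems do not apply to it.

\paragraph{Related work.}
A linear structural equation model (SEM) with equal or known noise variances is
identifiable among DAGs \citep{peters,loh}, and it can be recovered without
faithfulness by removing one node at a time \citep{ghoshal,chen}. \citet{dong}
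base their method, ICID, on the equation
\begin{equation}\label{eq:dec}
  \Theta=\varphi(B,D):=(I-B)D(I-B)^\T,\qquad \diag(B)=0,
\end{equation}
where $\Theta$ is the inverse covariance matrix and $D$ is the diagonal matrix of
inverse noise variances. Their main result \citep[Theorem~6]{dong} says that,
under a faithfulness assumption, a DAG that solves \eqref{eq:dec} within the
support of $\Theta$ is the true one. They exclude cyclic solutions through $\ell_0$
minimization, under further assumptions that include a triangle-free skeleton.
Other results that allow cycles hold generically on subclasses of graphs
\citep{drton}, or describe global minimizers of a penalized likelihood up to an
equivalence \citep{ng,khorasani}.

Less is known about local optimization. \citet{deng} prove that a homotopy method
converges to the true DAG on two nodes. \citet{rey} obtain a favorable population
landscape in any dimension, for nonnegative edge weights.

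\paragraph{Contributions.}
We study \eqref{eq:dec} through the \emph{lifted} decomposition
$\varphi(B,D)+uu^\T$, with $u\in\R^d$.

First, for any smooth convex loss of this matrix, every second-order stationary
point is a global minimizer (Theorem~\ref{thm:landscape}). Nothing is assumed about
the data, so the result covers estimated precision matrices and wrong noise
variances. One is the least number of extra columns for which this holds
(Proposition~\ref{prop:needed}).

Second, our main result (Theorem~\ref{thm:main}) shows that the true matrix, with
$u=0$, is the \emph{only} second-order stationary point if and only if each of
its strongly connected components satisfies a balance condition. All DAGs satisfy
it. In the theorem of \citet{dong}, one can therefore drop acyclicity of the
candidate, the support constraint and faithfulness, and replace ``solves the
equation'' by a local condition.

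Third, for every such model we determine the optimal H\"older exponent with which
the residual controls the error in $B$, both for \eqref{eq:dec} and for the lifted
equation (Theorem~\ref{thm:exponent}). This gives a sharp guarantee for all
second-order stationary points under errors in $\Theta$ and $D$.

\section{Background}

\subsection{Definitions and notation}
Let $[d]=\{1,\dots,d\}$ with $d\ge2$, and let $\Zd$ be the space of real $d\times d$
matrices with zero diagonal. The graph of $B\in\Zd$ has an edge $i\to j$ when
$B_{ij}\ne0$, and we apply graph terms to $B$ directly. Two nodes are
\emph{adjacent} if an edge joins them in at least one direction. A
\emph{component} is a strongly connected component. Contracting the components
gives a DAG. The \emph{height} $\hgt(i)$ of a node, or of its component, is the
number of edges of a longest path that starts from this component in the
contracted graph.

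We write $\|\cdot\|$ for the Euclidean or Frobenius norm,
$\langle\cdot,\cdot\rangle$ for its inner product, and $\preceq$ for the
semidefinite order. A \emph{second-order stationary point} (SOSP) of a $C^2$
function is a point with zero gradient and positive semidefinite Hessian. Every
local minimizer is an SOSP.

\subsection{Structural equation models}
A linear SEM $(\Bs,\Os)$ is a system $\mathbf X={\Bs}^\T\mathbf X+\mathbf N$, where
$\Bs\in\Zd$, the matrix $I-\Bs$ is invertible, and the noise $\mathbf N$ has a
diagonal covariance matrix $\Os\succ0$. Cycles are allowed and the noise need not
be Gaussian. The inverse covariance (or precision) matrix of $\mathbf X$ is
\begin{equation}\label{eq:true}
  \Theta=\varphi(\Bs,D),\qquad D=(\Os)^{-1}.
\end{equation}
If $\Bs$ is a DAG, then $\Theta_{jj}\ge D_{jj}$, with equality at sinks. In that
case it suffices to know $\Os=\sigma^2\Omega_0$ up to the scalar $\sigma^2$,
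because $\sigma^{-2}=\min_j\Theta_{jj}(\Omega_0)_{jj}$ \citep{ghoshal,dong}.

\section{Lifted decomposition of the precision matrix}
Proofs are given in Appendices~\ref{app:proofs} and~\ref{app:alg}.

\subsection{Matrix decomposition with one extra column}

\begin{definition}
A \emph{loss} is a convex $C^2$ function $\ell$ on an open convex set of symmetric
$d\times d$ matrices. Given a diagonal $D\succ0$, the \emph{lifted objective} is
\[
  F(B,u):=\ell\big(\Phi(B,u)\big),\qquad \Phi(B,u):=\varphi(B,D)+uu^\T,
\]
defined for all $(B,u)\in\Zd\times\R^d$ such that $\Phi(B,u)$ is in the domain of $\ell$.
\end{definition}

Two losses whose only minimizer is a given $\Theta\succ0$ are
\begin{equation}\label{eq:losses}
  \ell_{\rm F}(Y)=\|Y-\Theta\|^2\qquad\text{and}\qquad
  \ell_{\rm G}(Y)=\tr(\Theta^{-1}Y)-\log\det Y\quad(Y\succ0).
\end{equation}
At $u=0$, the first is the quadratic penalty of ICID. The second is the Gaussian
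likelihood score used by \citet{ng}, with the variances held fixed. The objective
$F$ is in general nonconvex. Nevertheless it has no spurious SOSP.

\begin{theorem}\label{thm:landscape}
For every loss $\ell$ and every diagonal $D\succ0$, each SOSP $(B,u)$ of $F$ is a
global minimizer. More precisely, $F(B,u)\le\ell(Y)$ for every $Y$ in the domain
of $\ell$ such that $Y\succeq\varphi(B',D)$ for some $B'\in\Zd$.
\end{theorem}

The proof treats $u$ as the edge weights into an added sink. At a stationary point,
the gradient of $\ell$ annihilates the column of this sink, and this property
propagates to the columns of all its ancestors. These columns are linearly
dependent. Their dependence gives a direction of negative curvature unless the
gradient of $\ell$ is positive semidefinite, and then the point is optimal.

By the second statement of the theorem, more columns cannot lower the loss. The
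next result shows that the one column cannot be omitted.

\begin{proposition}\label{prop:needed}
\emph{(a)} For the DAG $1\to2$ with weight $2$ and $D=I$, the function
$B\mapsto\|\varphi(B,D)-\Theta\|^2$ has a local minimizer on $\Zd$ that is not global.

\emph{(b)} Given rational matrices $\Theta\succ0$ and $D\succ0$, with $D$ diagonal,
it is NP-hard to decide whether \eqref{eq:dec} has a solution $B\in\Zd$. This holds
even if $\Theta$ has no zero entry and has condition number less than $2$.
\end{proposition}

In both parts $\Theta$ has full support, so restricting $B$ to that support does
not help.

\subsection{Identification of the causal structure}

\begin{definition}
A matrix $B\in\Zd$ is \emph{balanced} if, for each component $C$, there is a diagonal
matrix $W\succ0$ such that $W(I-B)_{CC}$ is symmetric and positive definite.
\end{definition}

The symmetry is the detailed balance relation $w_iB_{ij}=w_jB_{ji}$ inside $C$.
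Edges between components are unrestricted. Every DAG is balanced, since its
components are single nodes.

\begin{theorem}\label{thm:main}
Let $(\Bs,\Os)$ be a linear SEM, with or without cycles. Let $\Theta$ and $D$ be as
in \eqref{eq:true}, and let $\ell$ be a loss whose only minimizer is $\Theta$. The
following are equivalent:
\begin{enumerate}
\item[\rm(i)] $\Bs$ is balanced;
\item[\rm(ii)] $(\Bs,0)$ is the only SOSP of $F$;
\item[\rm(iii)] $(\Bs,0)$ is the only solution of $\Phi(B,u)=\Theta$ in $\Zd\times\R^d$;
\item[\rm(iv)] $(\Bs,0)$ is an isolated solution of this equation.
\end{enumerate}
In particular, all four statements hold for every DAG $\Bs$.
\end{theorem}

Statement (iii), restricted to $u=0$, contains \citet[Theorem~6]{dong}. For the
original equation we obtain a converse as well.

\begin{corollary}\label{cor:simple}
Let $(\Bs,\Os)$ be a linear SEM without cycles of length two, and let $\Theta$ and
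$D$ be as in \eqref{eq:true}. Then $\Bs$ is the only solution of \eqref{eq:dec} in
$\Zd$ if and only if $\Bs$ is a DAG.
\end{corollary}

For a true DAG and the true $D$, the feasible set of ICID thus contains nothing
but $\Bs$. Identification needs neither the $\ell_0$ objective nor the triangle
condition of \citet[Corollary~7]{dong}.\footnote{We read that corollary with $D$
fixed, as in its proof. If $D$ is free, the DAGs $1\to2$ and $2\to1$ decompose the
same matrix with the same number of edges.}

\subsection{Stability and misspecification}
Let $h$ be the largest height in $\Bs$, and let $H_k=\{i:\hgt(i)\ge k\}$. Define
\[
  m:=\min\{k\ge0:\ H_k\text{ has at most one node or consists of two adjacent nodes}\}.
\]
Then $m\in\{h-1,h,h+1\}$. A directed path on $d$ nodes has $h=d-1$ and $m=d-2$.

\begin{theorem}\label{thm:exponent}
Let $\Bs$ be balanced, and let $\Theta$ and $D$ be as in \eqref{eq:true}. There are
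$\kappa,\delta_0>0$, depending on the model, such that for all $B\in\Zd$, $u\in\R^d$
and $0\le\delta\le\delta_0$,
\begin{align}
  \|\Phi(B,u)-\Theta\|\le\delta\quad&\Longrightarrow\quad
     \|B-\Bs\|+\|u\|\le\kappa\,\delta^{1/2^{h+1}},\label{eq:exp-a}\\
  \|\varphi(B,D)-\Theta\|\le\delta\quad&\Longrightarrow\quad
     \|B-\Bs\|\le\kappa\,\delta^{1/2^{m}}.\label{eq:exp-b}
\end{align}
For every balanced $\Bs$ and every $D$, neither exponent can be increased.
\end{theorem}

\citet{dong} observed in experiments that their method tolerates errors in $D$.
For the lifted objective, Theorems~\ref{thm:landscape} and~\ref{thm:exponent} give
the following guarantee.

\begin{corollary}\label{cor:misspec}
In the setting of Theorem~\ref{thm:exponent}, let $\widehat\Theta$ be symmetric and
$\widehat D$ be diagonal, with $\|\widehat\Theta-\Theta\|+\|\widehat D-D\|\le\delta$.
If $\delta$ is small enough, every SOSP of
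$\|\varphi(B,\widehat D)+uu^\T-\widehat\Theta\|^2$ satisfies
$\|B-\Bs\|+\|u\|\le\kappa'\delta^{1/2^{h+1}}$, where $\kappa'$ depends only on the
model. The exponent cannot be increased.
\end{corollary}

For small $\delta$, thresholding $B$ at half the smallest absolute edge weight
therefore returns the true graph.

\subsection{Algorithm}
Plain gradient descent suffices to minimize the lifted objective. Starting from a
random point, iterate
\begin{equation}\label{eq:gd}
  (B_{t+1},u_{t+1})=(B_t,u_t)-\alpha\nabla F(B_t,u_t),
\end{equation}
with the gradient taken in $\Zd\times\R^d$.

\begin{proposition}\label{prop:gd}
Let $\ell=\ell_{\rm F}$, with any symmetric $\Theta$ and any diagonal $D\succ0$. For
each ball in $\Zd\times\R^d$ there is $\alpha_0>0$ such that, for each
$\alpha\in(0,\alpha_0)$ and almost every initial point in the ball, the iterates
\eqref{eq:gd} converge to a global minimizer of $F$. If \eqref{eq:true} holds with
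$\Bs$ balanced, the limit is $(\Bs,0)$.
\end{proposition}

\paragraph{Support constraint.}
ICID gains speed by restricting $B$ to
$E_\Theta:=\{B\in\Zd: B_{ij}=0\text{ if }\Theta_{ij}=0\}$, and it uses an $\ell_1$
penalty. Both can be kept if the column $u$ is replaced by small local blocks. For
$\Theta\succ0$, let $N_j=\{i:\Theta_{ij}\ne0\}$, and let $U_j$ range over the
$d\times|N_j|$ matrices whose rows outside $N_j$ vanish. For a convex function
$f:E_\Theta\to\R$, put
\[
  G(B,U):=\ell\Big(\varphi(B,D)+\sum_{j=1}^dU_jU_j^\T\Big)+f(B),\qquad B\in E_\Theta .
\]

\begin{proposition}\label{prop:sparse}
Every local minimizer of $G$ is a global minimizer, and so is every SOSP if $f=0$.
In the setting of Theorem~\ref{thm:main}, if $f=0$ and $\Bs\in E_\Theta$ is balanced,
then $(\Bs,0)$ is the only SOSP of $G$.
\end{proposition}

\paragraph{Computational cost.}
One step of \eqref{eq:gd} takes $O(d^3)$ operations. The argument of $\ell$ in $G$ is
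a sum of $d$ blocks of order at most $k=\max_j|N_j|$. For $\ell=\ell_{\rm F}$, the
gradient of the smooth part of $G$ therefore takes $O(k^3d)$ arithmetic operations.

\section{Discussion}
The closest identifiability results are those of \citet{loh}, \citet{ghoshal} and
\citet{dong}, which compare a true DAG with other DAGs. Theorem~\ref{thm:main}
compares it with all matrices, and it holds for all weights, unlike the generic
results of \citet{drton}. The closest results on optimization are those of
\citet{deng} and \citet{rey}, whose objectives contain an acyclicity term. Ours has
no such term, restricts neither the dimension nor the signs, and has no spurious
SOSP for empirical inputs either.

Acyclicity does matter for stability. Suppose that $B$ and $\Bs$ in \eqref{eq:exp-b}
are both DAGs. For small $\delta$, the graph of $B$ contains that of $\Bs$, so both
matrices are triangular in a common order. The $LDL^\T$ factorization in a fixed
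order is smooth, so $\|B-\Bs\|=O(\delta)$. Theorem~\ref{thm:exponent} thus measures
the exact cost of admitting cyclic candidates. We do not claim a polynomial bound on
the number of steps of \eqref{eq:gd}. When the model is known to be acyclic, the
algorithm of \citet{ghoshal} has a better complexity guarantee.

Several ideas in the proofs come from earlier work. The induction that starts from
the sinks follows \citet{ghoshal}. Its form with positive definite weight matrices
parallels the iterated stresses of \citet{connelly}, and the loss of one square root
per step is familiar from error bounds for linear matrix inequalities \citep{sturm}.
Testing the Hessian along a kernel vector of the factor is the standard argument for
Burer--Monteiro factorizations \citep{burer,journee}, and
Proposition~\ref{prop:sparse} is a direct application of it. In
Theorem~\ref{thm:landscape} that direction violates the diagonal constraint, and the
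new step is to repair it by a rotation among the ancestors of the added sink.
\citet{levin} study landscape properties that hold for all losses, and \citet{yan}
show that one extra dimension suffices in a different problem, from distance
geometry. Proposition~\ref{prop:needed}(b) combines a trace inequality of
\citet{horn} with a reduction of the kind used for real phase retrieval
\citep{fickus}.

\section{Conclusion and perspectives}
One extra column makes the decomposition of the precision matrix solvable by local
optimization. With the true noise variances it identifies exactly the balanced
models, which include all DAGs, at a H\"older rate determined by the graph. Our
results are theoretical, and the method remains to be evaluated on data. Two further
questions are whether approximate SOSPs are nearly optimal with bounds polynomial in
$d$, and how much the support constraint improves the exponents of
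Theorem~\ref{thm:exponent}.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Notation and two lemmas}
We represent $(B,u)$ by the $d\times(d+1)$ matrix $V=[\,u\mid(I-B)D^{1/2}\,]$, with
rows indexed by $[d]$ and columns $v_0,\dots,v_d$. For a matrix $Z$ of this shape, let
$\dg(Z)=(Z_{ii})_{i\in[d]}$. The map $(B,u)\mapsto V$ is an affine bijection onto
\[
  \mathcal V=\{V: V_{ii}=D_{ii}^{1/2}\text{ for all }i\in[d]\},
\]
so it preserves SOSPs, and $\Phi(B,u)=VV^\T$.

For $N\subset\{0,\dots,d\}$, let $\Sk(N)$ be the space of skew-symmetric matrices of
order $d+1$ that vanish outside $N\times N$. It is spanned by the matrices
$J_{ij}=e_je_i^\T-e_ie_j^\T$ with $i,j\in N$. For $i\in[d]$ and $j\neq i$,
\begin{equation}\label{eq:J}
  \dg(VJ_{ij})=V_{ij}e_i-V_{ji}e_j,
\end{equation}
where the last term is absent if $j=0$.

\begin{lemma}\label{lem:forest}
Let $T\subset[d]$, and let $c:T\to\{0,\dots,d\}$ satisfy $V_{i,c(i)}\ne0$ for all
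$i\in T$. Suppose that iterating $c$ from any node eventually leaves $T$. Then the map
$x\mapsto\dg\big(V\sum_{i\in T}x_iJ_{i,c(i)}\big)_T$ is a linear bijection of $\R^T$.
\end{lemma}
\begin{proof}
Order $T$ by the number of iterations needed to leave it. By \eqref{eq:J}, the matrix
of the map is triangular, with diagonal entries $V_{i,c(i)}$.
\end{proof}

When \eqref{eq:true} holds, we write $A=(I-\Bs)D^{1/2}$ and $\Vs=[\,0\mid A\,]$, so that
$\Theta=AA^\T$. Constants in $O(\cdot)$ may depend on $\Bs$ and $D$. A \emph{stress}
on a component $C$ is a vector $w\in\R^C$ such that $M=\diag(w)A_{CC}$ is symmetric.
By congruence with $D_{CC}^{1/2}$, the matrix $\Bs$ is balanced if and only if every
component has a stress with $M\succ0$. Such a stress is positive, because
$M_{ii}=w_iD_{ii}^{1/2}$. For skew-symmetric $K$, we also put
\[
  g(K)=\dg\big(\Vs(e^K-I)\big).
\]
The matrix $V=\Vs e^K$ always satisfies $VV^\T=\Theta$, and it lies in $\mathcal V$
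exactly when $g(K)=0$.

\begin{lemma}\label{lem:rows}
Let $\Bs$ be balanced, let $0\le\varepsilon\le1$, and let $V\in\mathcal V$ satisfy
$VV^\T\preceq(1+\varepsilon)^2\Theta$. Then row $i$ of $A^{-1}(V-\Vs)$ has norm
$O(\varepsilon^{1/2^{\hgt(i)+1}})$. In particular, $V=\Vs$ if $\varepsilon=0$.
\end{lemma}
\begin{proof}
The matrix $Q=A^{-1}V/(1+\varepsilon)$ satisfies $QQ^\T\preceq I$. Its rows have norm at
most one, so row $i$ of $Q-[\,0\mid I\,]$ has norm at most $r_i:=(2-2Q_{ii})^{1/2}$.

Let $C$ be a component of height $k$, with a stress $w$ such that $M\succ0$. For
$i\in C$, the identity $(AQ)_{ii}=A_{ii}/(1+\varepsilon)$ reads
\[
  \big(A_{CC}(I-Q_{CC})\big)_{ii}
  =\frac{\varepsilon}{1+\varepsilon}A_{ii}+\sum_{j\in[d]\setminus C}A_{ij}Q_{ji}.
\]
Every nonzero term of the sum has $\hgt(j)<k$ and $|Q_{ji}|\le r_j$. Multiplying by
$w_i$ and summing over $C$ gives
\[
  \tr\big(M(I-Q_{CC})\big)=O\Big(\varepsilon+\max_{\hgt(j)<k}r_j\Big),
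\]
where the maximum is zero if $k=0$. The block $Q_{CC}$ has operator norm at most one,
so $P=I-\frac12(Q_{CC}+Q_{CC}^\T)\succeq0$. As $M$ is symmetric, the left-hand side equals
\[
  \tr(MP)\ge\lambda_{\min}(M)\tr P=\tfrac12\lambda_{\min}(M)\sum_{i\in C}r_i^2 .
\]
Induction on $k$ yields $r_i=O(\varepsilon^{1/2^{k+1}})$ for $i\in C$. The lemma follows
from $A^{-1}(V-\Vs)=Q-[\,0\mid I\,]+\varepsilon Q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:landscape}}
Let $V$ be an SOSP, and put $X=VV^\T$ and $R=\nabla\ell(X)$, a symmetric matrix. The
directions of $\mathcal V$ are the matrices $Z$ with $\dg(Z)=0$. For all such $Z$, with
$\Delta=VZ^\T+ZV^\T$,
\begin{equation}\label{eq:sosp}
  \langle RV,Z\rangle=0\qquad\text{and}\qquad
  2\tr(Z^\T RZ)+\dop^2\ell(X)[\Delta,\Delta]\ge0 .
\end{equation}

\emph{Step 1: the ancestors of column $0$.}
The first condition says that $Rv_0=0$ and that $Rv_i=\mu_ie_i$ for $i\in[d]$, with
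scalars $\mu_i$. If $Rv_j=0$ and $V_{ij}\ne0$, then
$\mu_iV_{ij}=v_j^\T Rv_i=0$, so $Rv_i=0$. Let $N$ be the smallest subset of
$\{0,\dots,d\}$ that contains $0$ and contains $i$ whenever $V_{ij}\ne0$ for some
$j\in N$. Put $T=N\setminus\{0\}$. Then
\begin{equation}\label{eq:kill}
  Rv_j=0\qquad\text{for all }j\in N.
\end{equation}
The $|T|+1$ columns $v_j$, $j\in N$, are all supported on $T$. Hence there is a unit
vector $z\in\R^{d+1}$, supported on $N$, with $Vz=0$.

\emph{Step 2: $R\succeq0$.}
Build $N$ from $\{0\}$ one element at a time. For $i\in T$, let $c(i)$ be an earlier
element with $V_{i,c(i)}\ne0$. Fix $y\in\R^d$. By Lemma~\ref{lem:forest}, there is
$K\in\Sk(N)$ with $(VK)_{ii}=-y_iz_i$ for all $i\in T$; if $T$ is empty, take $K=0$. Set
\[
  Z=yz^\T+VK .
\]
We have $Z_{ii}=0$ for $i\in T$, and the columns of $Z$ outside $N$ vanish. Thus
$\dg(Z)=0$. Since $Vz=0$ and $K^\T=-K$, we have $\Delta=0$. By \eqref{eq:kill},
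$RVK=0$, so $\tr(Z^\T RZ)=y^\T Ry$. The second condition in \eqref{eq:sosp} now gives
$y^\T Ry\ge0$.

\emph{Step 3: optimality.}
Let $Y\succeq\varphi(B',D)$ be in the domain of $\ell$. Let $V'$ represent $(B',0)$, and
put $Z=V'-V$, so that $\dg(Z)=0$. By convexity, $R\succeq0$ and \eqref{eq:sosp},
\[
  \ell(Y)-\ell(X)\ge\langle R,Y-X\rangle\ge\langle R,V'V'^\T-VV^\T\rangle
  =2\langle RV,Z\rangle+\tr(Z^\T RZ)\ge0 .
\]
Taking $Y=\Phi(B',u')$ shows that $V$ is a global minimizer.\qed

\subsection{Proof of Proposition~\ref{prop:needed}}
(a) With $x=B_{12}$ and $y=B_{21}$, the function is
$(x^2-4)^2+y^4+2(x+y-2)^2$. It is coercive and vanishes only at $(2,0)$. On the line
$x=0$ it is convex in $y$, with minimum $19$ at $y=1$. Its value at $(-1,1)$ is $18$.
Its minimum over the half-plane $x\le0$ is therefore attained in the interior, at a
local minimizer with positive value.

(b) We reduce from \textsc{Partition} \citep{karp}: given positive integers
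$b_1,\dots,b_d$, decide whether $\sum_is_ib_i=0$ for some $s\in\{\pm1\}^d$. Define
\[
  q=(d,1,\dots,1)^\T,\qquad a_i=\frac{b_i}{2q_i\sum_jb_j},\qquad
  S=I+aa^\T,\qquad \gamma_i=S_{ii}-\frac{2q_i^2}{\|q\|^2}.
\]
We have $\|a\|\le1/2$ and $q_1^2/\|q\|^2=d^2/(d^2+d-1)\ge4/5$. Hence $\gamma_1<0$ and
$\gamma_i>0$ for $i\ge2$. Also $\sum_i\gamma_i=\tr S-2$. Take $\Theta=S^2$ and
$D=\diag(\gamma_i^2)$, which are computable in polynomial time. The matrix
$\Theta=I+(2+\|a\|^2)aa^\T$ has no zero entry, and its eigenvalues lie in $[1,25/16]$.
Writing $(I-B)\diag(\gamma)=SQ$, we see that \eqref{eq:dec} is solvable if and only if
$SQ$ has diagonal $\gamma$ for some orthogonal $Q$.

An orthogonal matrix $Q$ with $\det Q=-1$ has the eigenvalue $-1$. Therefore
\begin{equation}\label{eq:horn}
  \tr(SQ)=\tr Q+a^\T Qa\le d-2+\|a\|^2=\tr S-2,
\end{equation}
with equality exactly when $Q=I-2vv^\T$ for a unit vector $v\perp a$.

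Suppose that $SQ$ has diagonal $\gamma$. If $\det Q=1$, negating the first column of $Q$
gives a matrix $Q'$ with $\det Q'=-1$ and $\tr(SQ')=\tr S-2-2\gamma_1$, which contradicts
\eqref{eq:horn}. So $\det Q=-1$ and equality holds in \eqref{eq:horn}. Then
$SQ=S-2vv^\T$, and comparing diagonals gives $v_i=s_iq_i/\|q\|$ with $s_i=\pm1$. The
condition $v\perp a$ becomes $\sum_is_ib_i=0$. Conversely, such signs define a unit
vector $v\perp a$ for which $S(I-2vv^\T)$ has diagonal $\gamma$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
By Theorem~\ref{thm:landscape}, the SOSPs of $F$ are its global minimizers. Since
$\Phi(\Bs,0)=\Theta$, these are the solutions of $\Phi(B,u)=\Theta$. Hence (ii) and (iii)
are equivalent. Lemma~\ref{lem:rows} shows that (i) implies (iii), and (iii) implies
(iv). It remains to show that (iv) fails when (i) fails.

Let $C$ be a component that has no stress with $M\succ0$. Then $n=|C|\ge2$. Restrict $g$
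to $\Sk(C\cup\{0\})$, a space of dimension $\binom{n+1}2$. On this space $g$ is supported
on $C$, and $g(K)_i=(A_{CC}(e^K-I)_{CC})_{ii}$ for $i\in C$. If $\Vs e^K=\Vs$, then the
rotation $e^K$ agrees with $I$ in $d$ rows, so $e^K=I$; for small $K$ this forces $K=0$.
It is therefore enough to find nonzero zeros of $g$ arbitrarily close to $0$.

The derivative of $g$ at $0$ is $K\mapsto\dg(\Vs K)$. By \eqref{eq:J}, the orthogonal
complement of its image in $\R^C$ is the space of stresses. If $w$ is a stress with
$w_i\ne0$ and $i\to j$ is an edge in $C$, then $w_jA_{ji}=w_iA_{ij}\ne0$. By strong
connectivity, a nonzero stress has no zero entry. Hence the space of stresses has
dimension $0$ or $1$.

In the first case $g$ is a submersion at $0$. Near $0$, its zero set is a manifold of
dimension $\binom{n+1}2-n\ge1$, as required.

In the second case, let $w\ne0$ be a stress and $M=\diag(w)A_{CC}$. After a permutation
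of the nodes, $A$ is block triangular with $A_{CC}$ as a diagonal block. So $M$ is
invertible. Neither $M$ nor $-M$ is positive definite, and hence $M$ is indefinite. Let
$\pi$ be the orthogonal projection of $\R^C$ onto $w^\perp$. The map $\pi\circ g$ is a
submersion at $0$. Near $0$, its zero set $\mathcal M$ is a manifold of dimension
$\binom{n+1}2-(n-1)\ge2$, with tangent space $\ker\dop g(0)$. Since $M$ is symmetric,
\[
  w^\T g(K)=\tr\big(M(e^K-I)_{CC}\big)=\tfrac12\tr\big(M(K^2)_{CC}\big)+O(\|K\|^3).
\]
For $y\in\R^C$, the matrix $K_y=\sum_{i\in C}y_iJ_{i0}$ lies in $\ker\dop g(0)$, and
$(K_y^2)_{CC}=-yy^\T$. Along a curve $tK_y+O(t^2)$ in $\mathcal M$, we thus have
\[
  w^\T g=-\tfrac12t^2\,y^\T My+O(|t|^3).
\]
So $w^\T g$ takes both signs in every punctured coordinate ball of $\mathcal M$ around
$0$. Such a punctured ball is connected, because $\dim\mathcal M\ge2$. It therefore
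contains a zero of $w^\T g$, which is a zero of $g$.\qed

\subsection{Proof of Corollary~\ref{cor:simple}}
For a DAG, uniqueness follows from Theorem~\ref{thm:main}. Otherwise there is a
component $C$ with $n\ge3$ nodes. For each $i\in C$, choose an edge $i\to j$ in $C$. As
$A_{ji}=0$, every stress has $w_i=0$. By \eqref{eq:J}, the map
$\Gamma:SO(n)\to\R^n$ that sends $Q$ to the diagonal of $A_{CC}Q$ is then a submersion
at $I$. Any $Q\ne I$ with $\Gamma(Q)=\Gamma(I)$ gives a second solution of
\eqref{eq:dec}: multiply the columns of $A$ indexed by $C$ on the right by $Q$.

If $n\ge4$, such a $Q$ exists because $\binom n2>n$. If $n=3$, then $\Gamma$ maps a closed
manifold to a connected manifold of the same dimension. The parity of the number of
preimages is then the same for all regular values \citep[\S4]{milnor}. It is even, since
$\Gamma$ is not onto. If $I$ were the only preimage of $\Gamma(I)$, this would be a
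regular value with one preimage, a contradiction.\qed

\subsection{Proof of Theorem~\ref{thm:exponent}}
\emph{Upper bounds.}
If $\|VV^\T-\Theta\|\le\delta$, then $VV^\T\preceq(1+\varepsilon)\Theta$ with
$\varepsilon=\delta\|\Theta^{-1}\|$. Lemma~\ref{lem:rows} gives \eqref{eq:exp-a}.

For \eqref{eq:exp-b}, put $P=A^{-1}(I-B)D^{1/2}$ and $\eta=\delta^{1/2^m}$. Then
$PP^\T=I+O(\delta)$, and $P\to I$ uniformly as $\delta\to0$ by \eqref{eq:exp-a}. The polar
decomposition gives $P=e^K+O(\delta)$, where $K$ is skew-symmetric of order $d$ and tends
to $0$ with $\delta$. By Lemma~\ref{lem:rows}, the rows of $e^K-I$ outside $H_m$ are
$O(\eta)$. Since $e^K-I=K(I+O(\|K\|))$, the same holds for $K$. By skew-symmetry, all
entries of $K$ outside $H_m\times H_m$ are $O(\eta)$.

If $|H_m|\le1$, this shows that $K=O(\eta)$. Otherwise $H_m=\{p,q\}$ with $A_{pq}\ne0$.
The identity $(AP)_{pp}=A_{pp}$ gives $(AK)_{pp}=O(\delta+\|K\|^2)$, and hence
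$A_{pq}K_{qp}=O(\eta+\|K\|^2)$. Thus $\|K\|=O(\eta+\|K\|^2)$, and again $K=O(\eta)$ for
small $\delta$. In both cases $P-I=O(\eta)$, which proves \eqref{eq:exp-b}.

\medskip
\emph{Sharpness: a first-order direction.}
If $m=0$, the exponent in \eqref{eq:exp-b} is optimal because $\varphi$ is locally
Lipschitz. In the other cases, we choose an integer $k$ and a nonzero
$K_0\in\Sk(H_k\cup\{0\})$ with $\dg(\Vs K_0)=0$.

For \eqref{eq:exp-a}, take $k=h$ and $K_0=J_{p0}$, where $\hgt(p)=h$. For
\eqref{eq:exp-b}, take $k=m-1$ and choose $K_0\in\Sk(H_k)$ as follows. If $H_k$ consists of
two nonadjacent nodes $p,q$, let $K_0=J_{pq}$. Otherwise $n=|H_k|\ge3$. Let $C$ be a
component of height $k$, with a positive stress $w$. No edge goes from $C$ to
$H_k\setminus C$, so $w^\T\dg(\Vs K)_C=\tr(MK_{CC})=0$ for all $K\in\Sk(H_k)$. The map
$K\mapsto\dg(\Vs K)$ from $\Sk(H_k)$ to $\R^{H_k}$ thus has rank at most
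$n-1<\binom n2$, and we take $K_0$ in its kernel.

\medskip
\emph{Sharpness: correction along a forest.}
In each component of positive height, pick a node $p$ with an edge to a node $c(p)$ of
height $\hgt(p)-1$. In each component of height $0$, pick any node $p$ and call it a root.
On the other nodes of each component, let $c(i)$ be the next node on a shortest directed
path from $i$ to $p$. Let $T$ be the set of nodes that are not roots, and put
\[
  K=tK_0+\sum_{i\in T}x_iJ_{i,c(i)} .
\]
The vector $\dg(\Vs K)$ does not depend on $t$. By \eqref{eq:J}, its entries in a
component involve only the $x_i$ with $i$ in that component, because $A_{c(i),i}=0$ when
$c(i)$ and $i$ lie in different components. The map $x\mapsto\dg(\Vs K)_T$ is therefore
block diagonal, and it is invertible by Lemma~\ref{lem:forest}. By the implicit function
theorem, there is $x=x(t)=O(t^2)$ with $g(K)_T=0$ for small $t>0$.

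Let $\rho_j$ be the largest norm of a row of $K$ indexed by a node of $[d]$ of height at
most $j$. We can write $e^K-I-K=K\psi(K)K$ with $\psi(K)$ bounded. The $(a,i)$ entry of this
matrix is thus at most a constant times the product of the norms of rows $a$ and $i$ of
$K$. Row $i$ of $\Vs$ is supported on nodes of height at most $\hgt(i)$. Hence
\begin{equation}\label{eq:taylor}
  g(K)_i=\dg(\Vs K)_i+O(\rho_j^2)\qquad\text{if }\hgt(i)\le j .
\end{equation}
With $g(K)_T=0$ and the block structure, this gives
\begin{equation}\label{eq:x}
  x_i=O(\rho_j^2)\qquad\text{if }i\in T\text{ and }\hgt(i)\le j .
\end{equation}
Let $1\le j\le k$. A row of $K$ of height at most $j-1$ receives nothing from $K_0$. It
involves only variables $x_i$ with $\hgt(i)\le j$, because $c$ lowers the height by at most
one. So $\rho_{j-1}=O(\rho_j^2)$. Starting from $\rho_k=O(t)$, we obtain
$\rho_0=O(t^{2^k})$. At the roots, \eqref{eq:taylor} and \eqref{eq:x} with $j=0$ give
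$g(K)_i=O(\rho_0^2)$. Altogether $g(K)=O(t^{2^{k+1}})$.

Subtract $g(K)_i$ from each entry $(i,i)$ of $\Vs e^K$, and call the result $V(t)$. Then
$V(t)\in\mathcal V$ and
\begin{equation}\label{eq:curve}
  V(t)V(t)^\T=\Theta+O(t^{2^{k+1}}),\qquad V(t)=\Vs+t\,\Vs K_0+O(t^2).
\end{equation}
Here $\Vs K_0\ne0$, since $A$ is invertible and $K_0$ has a nonzero row indexed by $[d]$.
So no exponent larger than $1/2^{k+1}$ is valid. In the construction for
\eqref{eq:exp-b} we have $K\in\Sk([d])$, so column $0$ of $V(t)$ vanishes, as required.\qed

\subsection{Proof of Corollary~\ref{cor:misspec}}
For small $\delta$ we have $\widehat D\succeq D/2$. By Theorem~\ref{thm:landscape}, the
residual of an SOSP $(B,u)$ is at most that of $(\Bs,0)$, so
$\|\varphi(B,\widehat D)+uu^\T-\widehat\Theta\|=O(\delta)$. Taking traces shows that
$B=O(1)$. Hence $\|\Phi(B,u)-\Theta\|=O(\delta)$, and \eqref{eq:exp-a} applies. For
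sharpness, take $\widehat D=D$ and $\widehat\Theta=V(t)V(t)^\T$, with $V(t)$ from
\eqref{eq:curve} and $k=h$. Then $V(t)$ has zero residual, so it is an SOSP.\qed

\section{Algorithms and computational details}\label{app:alg}

\subsection{Proof of Proposition~\ref{prop:gd}}
We use two known results. First, let $F$ be real analytic and $\sigma>0$. A bounded
sequence converges if it satisfies
$F(x_t)-F(x_{t+1})\ge\sigma\|\nabla F(x_t)\|\,\|x_{t+1}-x_t\|$, and if $x_{t+1}=x_t$ whenever
$F(x_{t+1})=F(x_t)$ \citep[Theorem~3.2]{absil}. Second, consider gradient descent with step
$\alpha<1/L$ on a $C^2$ function whose Hessian has operator norm at most $L$. The initial
points from which it converges to a stationary point that is not an SOSP form a null set
\citep[Corollary~2]{lee}.

Here $F$ is a coercive polynomial. Let $\mathcal L$ be a sublevel set that contains the
given ball; it is compact. Let $\tilde F$ be a smooth, compactly supported function that
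equals $F$ within distance $2$ of $\mathcal L$, and let $L$ bound its Hessian. Choose
$\alpha_0\le1/L$ with $\alpha_0\max_{\mathcal L}\|\nabla F\|\le1$. A step from
$x_t\in\mathcal L$ has length at most $1$, so
\[
  F(x_{t+1})\le F(x_t)-\tfrac\alpha2\|\nabla F(x_t)\|^2 .
\]
The iterates therefore stay in $\mathcal L$ and coincide with those for $\tilde F$. By the
first result they converge, and the limit is stationary. By the second, the limit is an
SOSP for almost every initial point. Theorems~\ref{thm:landscape} and~\ref{thm:main}
complete the proof.\qed

\subsection{Proof of Proposition~\ref{prop:sparse}}
Let $(B,U)$ be a local minimizer, or an SOSP with $f=0$. Let $X$ be the argument of $\ell$,
let $R=\nabla\ell(X)$, and let $R_j=R_{N_jN_j}$. Write $\bar U_j$ for the square matrix
formed by the rows $N_j$ of $U_j$. Stationarity in $U_j$ gives $R_j\bar U_j=0$. If
$\bar U_j$ is invertible, then $R_j=0$. Otherwise, take a unit vector $z\in\ker\bar U_j$.
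The second derivative of $G$ along the perturbation $yz^\T$ of $\bar U_j$ equals
$2y^\T R_jy$, which must be nonnegative. In both cases $R_j\succeq0$ and
$\langle R,U_jU_j^\T\rangle=0$.

For $B'\in E_\Theta$, column $j$ of $I-B'$ is supported on $N_j$. Hence
$q(B')=\langle R,\varphi(B',D)\rangle$ is a convex function on $E_\Theta$. First-order
optimality along the segment from $B$ to $B'$, together with convexity of $f$, gives
$\dop q(B)[B'-B]+f(B')-f(B)\ge0$. So $B$ minimizes $q+f$. For every $(B',U')$ in the domain
of $G$, convexity of $\ell$ now yields
\[
  G(B',U')-G(B,U)\ge (q+f)(B')-(q+f)(B)+\sum_j\langle R,U_j'U_j'^\T\rangle\ge0 .
\]
Under the hypotheses of the last statement, every global minimizer satisfies
$\varphi(B,D)+\sum_jU_jU_j^\T=\Theta$. Thus $\varphi(B,D)\preceq\Theta$.
Lemma~\ref{lem:rows} gives $B=\Bs$, and then $U=0$.\qed

\end{document}
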